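# A Primal Proof of Sparsistency for the Edge Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpnack, Rinaldo and Singh gave three conditions under which the edge lasso recovers the signed jumps of a piecewise constant signal on a graph. Their proof builds a primal-dual witness and bounds it by rerouting flow around cycles. We replace that construction with one perturbation of the estimator: if it is not constant on a true cluster, lowering its largest values there and raising the others decreases the objective. A union bound then completes the proof.

For a bounded number $k$ of clusters, this proves their theorem as stated. When $k$ grows, the printed statement is false, and their own nested complete graph is a counterexample. We prove the theorem for arbitrary $k$ with the missing $\sqrt{\log k}$ requirement added, and show that this requirement is sharp up to a constant.

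## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, on which an unknown signal $\beta\in\mathbb R^V$ is observed as

$$y=\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I).$$

The task is to find the edges across which $\beta$ changes, and the direction of each change. The edge lasso, a graph version of the fused lasso [8], attempts this by penalizing the total variation of the fit. Our subject is the main guarantee for this estimator in [7], Theorem 5.3 there.

Exact recovery has also been studied for paths [6], for certain trees [5], and for the network lasso [9]. The closest result is Theorem 1 of Bach [1], which treats submodular penalties under a different cut condition. Both [1] and [7] write down a candidate solution and certify that it is optimal. A cut criterion for a minimizer to be constant on the whole graph is obtained by duality in [2].

Testing optimality on a level set of the estimator is a familiar device. Chatterjee and Ghoshal [3] use it to derive minmax formulas for the fitted values, and Zhang [10, Lemma A.2] lowers the fit on a set of high values in a study of pointwise error on grids. Our contribution is to observe that a mean-preserving version of this perturbation forces exact constancy under the hypotheses of [7], so that no candidate or certificate is needed.

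We follow the notation of [7]. Orient the edges arbitrarily, and let $D$ be the **incidence matrix**, so that $(Dx)_e=x_{e^+}-x_{e^-}$. Let $\mathcal B$ be the support of $D\beta$, and put $-\mathcal B=E\setminus\mathcal B$. The **clusters** are the connected components of $(V,-\mathcal B)$. They form a partition $\mathcal A$ of $V$ into $k$ sets. The smallest jump is $\delta=\min_{e\in\mathcal B}|(D\beta)_e|$. All of these objects, and $\sigma$, may depend on $n$.

**Definition 1.1.** *An estimator $\hat\beta$ is **sparsistent** if, for some sequence of tuning parameters, $\mathbb P\{\operatorname{sign}(D\hat\beta)=\operatorname{sign}(D\beta)\}\to1$. Here $\operatorname{sign}(0)=0$.*

### 1.1 Mathematical Preliminaries

For disjoint $S,T\subseteq V$, let $e(S,T)$ count the edges between them, and write $|\partial A|=e(A,V\setminus A)$. The indicator of $S$ is $1_S$, and $\bar x_S$ is the average of $x$ over $S$. The connectivity parameter of a cluster $A$ is

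$$\rho(A)=\max_{\emptyset\ne C\subsetneq A}\frac{|C|}{|A|}\cdot\frac{e(\bar C,V\setminus A)}{e(C,\bar C)},\qquad \bar C=A\setminus C, \tag{1}$$

with $\rho(A)=0$ for a singleton.

Let $D_{-\mathcal B}$ be $D$ with the rows in $\mathcal B$ set to zero. Let $L=D_{-\mathcal B}^\top D_{-\mathcal B}$, with pseudoinverse $L^\dagger$. We abbreviate

$$\rho=\max_{A\in\mathcal A}\rho(A),\qquad b=\max_{A\in\mathcal A}\frac{|\partial A|}{|A|},\qquad m=|-\mathcal B|,\qquad \kappa=\|D_{-\mathcal B}L^\dagger\|_{2,\infty}.$$

Thus $\kappa$ is the largest Euclidean norm of a row of $D_{-\mathcal B}L^\dagger$. We assume $\mathcal B\neq\emptyset$ and $m\ge2$, so that $\delta$ is defined and $\log m>0$.

Theorem 5.3 of [7] asserts sparsistency under the following conditions, understood uniformly over $A\in\mathcal A$:

$$\text{(C1)}\ \ \rho(A)=o(1),\qquad \text{(C2)}\ \ \frac\delta\sigma=\omega\!\left(\frac{|\partial A|}{|A|}\,\kappa\sqrt{\log m}\right),\qquad \text{(C3)}\ \ \frac\delta\sigma=\omega\!\left(\frac1{\sqrt{|A|}}\right).$$

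We need one fact from linear algebra. The null space of $L$ consists of the vectors that are constant on each cluster. So if $h$ sums to zero on each cluster, then $h=L^\dagger D_{-\mathcal B}^\top D_{-\mathcal B}h$ and $\langle\beta,h\rangle=0$. With $w=D_{-\mathcal B}L^\dagger\epsilon$, every such $h$ therefore satisfies

$$\langle y,h\rangle=\langle\epsilon,h\rangle=\langle w,D_{-\mathcal B}h\rangle\le\|w\|_\infty\|D_{-\mathcal B}h\|_1. \tag{2}$$

The vector $w$ appears in [7], and this use of Hölder's inequality is standard in risk bounds such as [4].

## 2 The Edge Lasso

For $\lambda>0$, the edge lasso $\hat\beta$ is the unique minimizer of

$$F(x)=\tfrac12\|y-x\|_2^2+\lambda\|Dx\|_1 .$$

Fix $h\in\mathbb R^V$. Dividing $F(\hat\beta-th)-F(\hat\beta)\ge0$ by $t$ and letting $t\downarrow0$ gives

$$\langle\hat\beta-y,h\rangle\le\lambda\sum_{e\in E}\tau_e\,|(Dh)_e|,\qquad
\tau_e=\begin{cases}-1,&(Dh)_e(D\hat\beta)_e>0,\\ +1,&\text{otherwise.}\end{cases} \tag{3}$$

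Indeed, for small $t>0$ the term $|(D\hat\beta)_e|$ changes by exactly $t\tau_e|(Dh)_e|$. Inequality (3) is the only property of $\hat\beta$ that we use.

## 3 Deterministic Recovery

The next lemma holds for every realization of the noise, and treats one cluster at a time.

**Lemma 3.1.** *Let $A\in\mathcal A$ and suppose that $\|w\|_\infty\le(1-2\rho(A))\lambda$. Then $\hat\beta$ is constant on $A$, and its value there is within $\lambda|\partial A|/|A|$ of $\bar y_A$.*

*Proof.* Let $C$ be the set of vertices of $A$ at which $\hat\beta$ attains its maximum over $A$. Suppose that $\bar C=A\setminus C$ is nonempty, and put

$$h=\frac{|\bar C|}{|A|}1_C-\frac{|C|}{|A|}1_{\bar C},\qquad q=e(C,\bar C).$$

Then $h$ sums to zero on every cluster. Also $\langle\hat\beta,h\rangle>0$, because $\hat\beta$ has a larger average on $C$ than on $\bar C$.

On the $q$ edges between $C$ and $\bar C$ we have $|(Dh)_e|=1$ and $\tau_e=-1$, since both $h$ and $\hat\beta$ are larger at the endpoint in $C$. On all other edges of $-\mathcal B$ we have $(Dh)_e=0$. On $\mathcal B$, applying (1) to both $C$ and $\bar C$ gives

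$$\sum_{e\in\mathcal B}|(Dh)_e|=\frac{|\bar C|}{|A|}e(C,V\setminus A)+\frac{|C|}{|A|}e(\bar C,V\setminus A)\le2\rho(A)\,q .$$

Adding (2) and (3), we obtain

$$0<\langle\hat\beta,h\rangle\le\|w\|_\infty\,q-\lambda q+2\lambda\rho(A)\,q\le0,$$

a contradiction. Hence $\hat\beta$ is constant on $A$. Finally, (3) with $h=\pm1_A$ gives $\big|\sum_{v\in A}(\hat\beta_v-y_v)\big|\le\lambda|\partial A|$, and we divide by $|A|$. □

The weights in $h$ also occur in the cut expressions of [1, Theorem 1] and [7, Lemma 4.1]. In [7] the relevant cut has to be extracted from an optimal flow. Here the estimator supplies it.

Setting $\epsilon=0$ gives the recovery conclusion of [7, Theorem 4.2], now including the endpoint $\rho=1/2$.

**Corollary 3.2.** *If $\epsilon=0$, $\rho\le1/2$ and $0<\lambda<\delta/(2b)$, then $\operatorname{sign}(D\hat\beta)=\operatorname{sign}(D\beta)$.*

*Proof.* Here $w=0$, so $\hat\beta$ is constant on each cluster and $\|\hat\beta-\beta\|_\infty\le\lambda b<\delta/2$. □

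## 4 Noisy Recovery

It remains to control $w$ and the cluster averages of the noise. We use the bound $\mathbb P\{|Z|\ge t\}\le2e^{-t^2/(2s^2)}$ for a centered Gaussian $Z$ of variance at most $s^2$.

**Theorem 4.1.** *Let $\lambda=\delta/(4b)$. If $\rho<1/2$, then*

$$\mathbb P\{\operatorname{sign}(D\hat\beta)\ne\operatorname{sign}(D\beta)\}\le
\underbrace{2m\exp\!\left(-\frac{(1-2\rho)^2\delta^2}{32\,b^2\kappa^2\sigma^2}\right)}_{\alpha}
+\sum_{A\in\mathcal A}\underbrace{2\exp\!\left(-\frac{|A|\delta^2}{32\,\sigma^2}\right)}_{\alpha_A}. \tag{4}$$

*Under (C1)–(C3), the edge lasso is therefore sparsistent if $k$ is bounded. More generally, under (C1)–(C3) it is sparsistent whenever, for all large $n$ and all $A\in\mathcal A$,*

$$\frac\delta\sigma\ge8\sqrt{\frac{\log k}{|A|}}. \tag{C4}$$

*Proof.* The vector $w$ vanishes on $\mathcal B$, and its other $m$ coordinates are centered Gaussians of variance at most $\kappa^2\sigma^2$. Also $\bar\epsilon_A\sim N(0,\sigma^2/|A|)$. So, outside an event of probability at most $\alpha+\sum_A\alpha_A$,

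$$\|w\|_\infty\le(1-2\rho)\lambda\qquad\text{and}\qquad|\bar\epsilon_A|<\delta/4\ \text{ for all }A\in\mathcal A.$$

Lemma 3.1 then shows that $D\hat\beta$ vanishes on $-\mathcal B$ and that $\|\hat\beta-\beta\|_\infty<\lambda b+\delta/4=\delta/2$. Every jump of $\beta$ has size at least $\delta$, so it keeps its sign. This proves (4).

By (C2), $R=\delta/(\sigma b\kappa\sqrt{\log m})\to\infty$. Together with (C1), this gives $\alpha=2m^{1-(1-2\rho)^2R^2/32}\to0$. By (C4), $\alpha_A\le\frac2k\exp(-|A|\delta^2/(64\sigma^2))$, so $\sum_A\alpha_A\to0$ by (C3). When $k$ is bounded, (C3) implies (C4). □

The split of $\delta$ into quarters and the resulting sum over clusters also appear in [1, Theorem 1].

**Remark 4.2.** Under (C1)–(C3) alone, for any $k$, the same proof gives two conclusions. The probability of reporting any false jump is at most $\alpha\to0$. A given edge between clusters $A$ and $A'$ gets the wrong sign with probability at most $\alpha+\alpha_A+\alpha_{A'}$, which tends to zero uniformly over edges. The proof of Lemma 5.1 in [7] likewise treats one pair of clusters, but omits the union bound needed to treat all pairs at once. Condition (C4) pays for that union bound.

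### 4.1 Nested Complete Graph

We now show that (C4) cannot be dropped, using the example of [7]. Take $k=p+1$ cliques $A_0,\dots,A_p$, each on $p$ vertices, as the clusters. Join each pair of cliques by one edge, so that every vertex has exactly one neighbor outside its clique.

**Proposition 4.3.** *Consider this graph as $p\to\infty$.*

1. *If $\delta/\sigma\ge8\sqrt{(\log k)/p}$, then the edge lasso is sparsistent.*
2. *If $\beta=i\delta$ on $A_i$ and $\delta/\sigma=\sqrt{(\log k)/p}$, then (C1)–(C3) hold. However, with probability tending to one, no $\lambda>0$ gives $\operatorname{sign}(D\hat\beta)=\operatorname{sign}(D\beta)$.*

*Proof.* In each clique $e(C,\bar C)=|C||\bar C|$ and $e(\bar C,V\setminus A)=|\bar C|$, so $\rho=1/p$ and $b=1$. On vectors that sum to zero on each clique, $L$ acts as multiplication by $p$. Hence $D_{-\mathcal B}L^\dagger=D_{-\mathcal B}/p$ and $\kappa=\sqrt2/p$. Since $m\le p^3$, we have $b\kappa\sqrt{\log m}=O(\sqrt{\log p}/p)$. Thus (C1)–(C3) hold in both parts, and part 1 follows from Theorem 4.1.

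For part 2, suppose that some $\lambda$ recovers all the signs. Then $\hat\beta=c_i$ on $A_i$, with $c_0<\dots<c_p$. The clique $A_i$ has $i$ edges to lower cliques and $p-i$ edges to higher ones. So (3) with $h=\pm1_{A_i}$ gives $p(c_i-\bar y_{A_i})=\lambda(p-2i)$, and therefore

$$\bar y_{A_{i+1}}-\bar y_{A_i}=c_{i+1}-c_i+2\lambda/p>0\qquad(0\le i<p).$$

For even $i$, the left sides are $\lfloor k/2\rfloor$ independent $N(\delta,2\sigma^2/p)$ variables that do not depend on $\lambda$. Each is negative with probability $\mathbb P\{N(0,1)>\sqrt{(\log k)/2}\}=k^{-1/4+o(1)}$. The probability that all are positive is thus at most $\exp(-k^{3/4+o(1)})\to0$. □

Part 1 contains Corollary 5.7 of [7], so that corollary stands, and part 2 shows that its rate is sharp. Part 2 also refutes the printed Theorem 5.3 for growing $k$, and shows that the constant $8$ in (C4) cannot be lowered to $1$.

## 5 Discussion

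The whole proof consists of inequalities (2) and (3), Lemma 3.1 and a union bound. It removes the following parts of the argument in [7]:

- the dual program and its KKT conditions (Lemma 3.2);
- the witness and its auxiliary linear program (Theorem 3.1);
- the cycle rerouting and the cut identity (Lemma 4.1 and Proposition 7.2).

No max-flow min-cut theorem, coarea formula, submodular analysis or minmax representation takes their place.

The argument also separates the roles of the hypotheses. Conditions (C1) and (C2) make the edge lasso constant on each true cluster and close to the cluster average. Conditions (C3) and (C4) ensure that those averages are correctly ordered, with a margin. The failure in Proposition 4.3 occurs at this second stage, so it also affects the oracle that knows $\mathcal A$ and averages within clusters.

## References

[1] F. Bach, *Shaping level sets with submodular functions*, Advances in Neural Information Processing Systems, 2011. arXiv:1012.1501.

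[2] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, *Robust consensus in distributed networks using total variation*, arXiv:1309.7264, 2013.

[3] S. Chatterjee and D. Ghoshal, *Pointwise minmax representations for total variation denoising on graphs*, arXiv:2611.25287, 2026.

[4] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, Conference on Learning Theory, 2016.

[5] F. Ortelli and S. van de Geer, *On the total variation regularized estimator over a class of tree graphs*, arXiv:1806.01009, 2018.

[6] J. Qian and J. Jia, *On pattern recovery of the fused lasso*, arXiv:1211.5194, 2012.

[7] J. Sharpnack, A. Rinaldo, and A. Singh, *Sparsistency of the edge lasso over graphs*, AISTATS, PMLR **22** (2012), 1028–1036.

[8] R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight, *Sparsity and smoothness via the fused lasso*, J. Roy. Statist. Soc. Ser. B **67** (2005), 91–108.

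[9] S. Yagishita and J. Gotoh, *Pursuit of the cluster structure of network lasso: recovery condition and non-convex extension*, Journal of Machine Learning Research, 2024. arXiv:2012.07491.

[10] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270, 2026.
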